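# Sharp conditions for two-sample spline inference with sparse and dense functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing spline procedure of Zhang, Sang and Qin for comparing the mean functions of two groups with unequal covariances. We first sharpen its functional Bahadur representation, obtaining the exact order of the remainder for sparse data under second moments. We then show that the weak convergence theorem used to justify its global test is false as stated. We replace that theorem by an asymptotic formula for the rejection probability of the bootstrap test. The formula holds under the null and under alternatives, uniformly over classes of distributions, and from sparse to dense sampling. For cubic splines, the size is asymptotically correct if and only if the two smoothing biases cancel to a specified order and $Mh^{3/2}\to\infty$, where $M$ is the number of observations and $h$ the equivalent bandwidth. A split-sample version of the test removes the second condition.

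## 1. Introduction

Longitudinal studies record a random curve for each subject, with noise, at irregular times. The number of records per subject ranges from a handful (sparse data) to very many (dense data). In both cases the mean can be estimated by pooling subjects and smoothing, and the rates are well understood (Yao, Müller and Wang, 2005; Cai and Yuan, 2011; Zhang and Wang, 2016).

Inference is less settled. For one group, Cai and Hu (2024) built simultaneous bands, Li and Zhuang (2026) proved pointwise normality of wavelet estimators, and Patilea and Saidi (2026) studied goodness of fit. Mostafaiy and Dawood (2026) justified a multiplier bootstrap for a quadratic score test from sparse to dense sampling. Their null hypothesis specifies the mean completely, so their score statistic needs no fitted mean. For two groups, Wang (2021) assumed a common covariance, and Wilk and Holzmann (2026) treated fixed grids.

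Zhang, Sang and Qin (2023), henceforth ZSQ, allowed random times and unequal covariances. They fit a smoothing spline to each group and integrate the squared studentized difference. Both the studentization and the critical value come from refitting with random weights. Their theory extends the functional Bahadur representation (FBR) of Shang and Cheng (2013) and deduces weak convergence in $C[0,1]$. Their limit theorems require $nh^{4-1/(2m)}\to\infty$, for $n$ subjects and a penalty of order $m$. They leave uniformity over distributions as an open problem.

In this paper we strengthen and correct that theory. We reduce the FBR remainder by a factor $h^{-1+1/(4m)}(\log\log n)^{1/2}$ and prove that the new order is exact. We show that, for sparse data, no normalization of the estimator has a nondegenerate weak limit in $C[0,1]$. Our main result, Theorem 3.4, determines the rejection probability of the ZSQ test without such a limit, uniformly over distributions. To our knowledge, it gives the first valid justification of this test and the first necessary and sufficient conditions for its calibration.

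Several ingredients have precedents for independent observations. Eggermont and LaRiccia (2006) linearized splines through exponentially decaying kernels. For kernel ridge regression, Singh and Vijaykumar (2023) gave a Bahadur representation, and Tuo and Zou (2024) proved pointwise normality when $nh\to\infty$. Nishiyama (2011) showed that weak convergence fails for kernel density estimators. The $h^{1/2}$ scale of integrated squared statistics is classical (Härdle and Mammen, 1993). Our threshold parallels the condition $p^{3/2}/n\to0$ of Portnoy (1988) and the studentization bias found by Feng et al. (2015).

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2. Model and Estimation

### 2.1. Problem Setup

We observe
$$Y_{gij}=X_{gi}(T_{gij})+\varepsilon_{gij},\qquad g=1,2,\quad i\le n_g,\quad j\le N_{gi}.$$
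In group $g$, the curves are i.i.d. measurable processes on $[0,1]$ with mean $\mu_g$ and covariance $c_g$. The times are i.i.d. with density $\pi_g$. The errors are i.i.d. and centered, with variance $\sigma_{g,\varepsilon}^2$. All these objects are independent. The null hypothesis is $H_0:\mu_1=\mu_2$.

The counts $N_{gi}\ge1$ are fixed. Independent random counts are covered by conditioning on them. Put $M_g=\sum_iN_{gi}$ and $\bar N_g=M_g/n_g$.

### 2.2. Estimation of Mean Functions

Fix an integer $m\ge1$. Let $\mathcal H=H^m[0,1]$ and $J(f,\psi)=\int f^{(m)}\psi^{(m)}$. The estimator is
$$\hat\mu_g=\arg\min_{f\in\mathcal H}\ \frac1{M_g}\sum_{i,j}\{Y_{gij}-f(T_{gij})\}^2+\lambda_gJ(f,f).\tag{1}$$
The smoothing parameter is deterministic. Write $h_g=\lambda_g^{1/(2m)}\le1$, and let $\nu_g=\min(n_g,M_gh_g)$ be the effective sample size.

## 3. Theoretical Properties

We omit the group index in statements about one group. Distributions, counts and smoothing parameters may all change with the sample size, provided the constants in the assumptions stay fixed. Every limit is therefore uniform over the corresponding class of distributions.

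### 3.1. General Assumptions

**Assumption 1.** For some $C_0\ge1$, we have $C_0^{-1}\le\pi_g\le C_0$, $J(\mu_g,\mu_g)\le C_0$, $\sigma_{g,\varepsilon}^2\ge C_0^{-1}$ and $v_g(t):=c_g(t,t)+\sigma_{g,\varepsilon}^2\le C_0$.

**Assumption 2.** For every $p\ge1$ there is a constant $C(p)$ with
$$\sup_tE|X_{g1}(t)-\mu_g(t)|^p+E|\varepsilon_{g11}|^p+n_g^{-1}\sum_i(N_{gi}/\bar N_g)^p\le C(p).$$

**Assumption 3.** The functions $\pi_g$ and $c_g$ have a fixed modulus of continuity. For each $g$, either $\bar N_gh_g\le C_0$ or $\inf_tc_g(t,t)\ge C_0^{-1}$.

**Assumption 4.** The groups are labelled so that $h_1\ge h_2$. Moreover, $h_1\to0$, $\nu_1\asymp\nu_2$, and $n_gh_g\ge n_g^{a_0}$ for some fixed $a_0>0$.

Sample paths need not be smooth, and $\bar N_g$ may grow at any rate. If the error variances are positive, the hypotheses of ZSQ's two-sample weak convergence theorem imply Assumptions 1–4 for almost every sequence of counts.

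### 3.2. Reproducing Kernel Hilbert Space

Equip $\mathcal H$ with $\langle f,\psi\rangle=\int f\psi\pi+\lambda J(f,\psi)$. Denote the norm by $\|\cdot\|$ and the reproducing kernel by $K$, with $K_t=K(t,\cdot)$. Define $W_\lambda$ by $\langle W_\lambda f,\psi\rangle=\lambda J(f,\psi)$, and put
$$\beta=W_\lambda\mu,\qquad \mu_\lambda=\mu-\beta,\qquad r_{ij}=Y_{ij}-\mu_\lambda(T_{ij}),$$
$$\Theta_i=\sum_jr_{ij}K_{T_{ij}},\qquad Z=M^{-1}\sum_i(\Theta_i-E\Theta_i).$$
Let $k$ be the kernel of Silverman (1984), whose Fourier transform is $(1+z^{2m})^{-1}$. The next lemma collects essentially known facts in the uniform form we need.

**Lemma 3.1.** Under Assumption 1:

(i) $|K(t,u)|\le Ch^{-1}e^{-c|t-u|/h}$ and $|K(t,u)-K(t',u)|\le Ch^{-3/2}|t-t'|^{1/2}$. Also $\int K_t\pi=1$ and $K(t,t)\ge\int K_t^2\pi\ge c/h$.

(ii) $\|\beta\|\le Ch^m$ and $\|\beta\|_\infty\le Ch^{m-1/2}$.

(iii) Suppose also that Assumption 3 holds and $h\to0$. With $h_t=h\pi(t)^{-1/(2m)}$,
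$$\pi(t)h_tK(u,u')=k\{(u-u')/h_t\}+o(1),$$
uniformly over $t\in[2h^{1/2},1-2h^{1/2}]$, $|u-t|\le h^{1/2}$ and $u'\in[0,1]$.

Let $\sigma_g^2(t)=\operatorname{Var}Z_g(t)$ and $\sigma^2=\sigma_1^2+\sigma_2^2$. Let $G$ be the centered Gaussian element of $L_2[0,1]$ with the covariance of $(Z_1-Z_2)/\sigma$. Then $E\|G\|_2^2=1$. Put $s_n^2=\operatorname{Var}\|G\|_2^2$.

**Lemma 3.2.** Under Assumptions 1–3 with $h_g\to0$, $\sigma_g^2(t)\asymp1/\nu_g$ uniformly in $t$. If Assumption 4 also holds, then
$$ch_1^{1/2}\le s_n\le C\{h_1^{1/2}+\max_g\min(1,\bar N_gh_g)\}.$$

### 3.3. Functional Bahadur Representation

The FBR remainder is
$$R=\hat\mu-\mu+W_\lambda\mu-\frac1M\sum_{i,j}\{Y_{ij}-\mu(T_{ij})\}K_{T_{ij}}.$$
Put $d_n^2=(Mh)^{-1}+M^{-2}\sum_iN_i^2$.

**Theorem 3.1.** Under Assumption 1 there is a constant $C_1$ with the following property. If $Mh\ge C_1$, there is an event $\Omega_0$, determined by the times, such that $\Pr(\Omega_0^c)\le e^{-cM}$ and
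$$E(\|R\|^2;\Omega_0)\le C\frac{d_n^2+h^{2m}}{Mh},\qquad \sup_tE\{R(t)^2;\Omega_0\}\le C\frac{d_n^2+h^{2m-1}}{Mh}.$$
If $h\to0$, $Mh\to\infty$ and $h\sum_iN_i^2=O(M)$, the first bound is attained:
$$\sup_{J(\mu,\mu)\le1}E(\|R\|^2;\Omega_0)\asymp\frac{(Mh)^{-1}+h^{2m}}{Mh}.$$

**Remark 3.1.** For i.i.d. counts with finite variance, this gives
$$\|R\|=O_p\big[(nh)^{-1/2}\{h^m+(nh)^{-1/2}\}\big]$$
whenever $nh\ge C_1$. Theorem 3.1 of ZSQ has $n^{-1/2}h^{-(6m-1)/(4m)}(\log\log n)^{1/2}$ in place of the first factor. It also assumes $nh^{3-1/(2m)}/\log\log n\to\infty$.

### 3.4. Pointwise Asymptotic Distribution

**Theorem 3.2.** Suppose Assumptions 1–3 hold, $h_g\to0$ and $\nu_g\to\infty$. Then, uniformly in $t\in[0,1]$,
$$\{\hat\mu_g(t)-\mu_g(t)+\beta_g(t)\}/\sigma_g(t)\xrightarrow{d}N(0,1).$$

For sparse data the requirement is $nh\to\infty$. The condition in Theorem 3.2 of ZSQ forces $nh^{4-1/(2m)}\to\infty$ and excludes $m=1$.

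### 3.5. Failure of Weak Convergence

**Theorem 3.3.** In addition to the conditions of Theorem 3.2, suppose $\bar Nh\to0$. Let $a_n>0$ and $f_n\in C[0,1]$ be deterministic. If $a_n(\hat\mu-f_n)$ converges weakly in $C[0,1]$, then $a_n=o\{(Mh)^{1/2}\}$ and the limit is nonrandom.

**Remark 3.2.** Theorem 3.4 of ZSQ asserts weak convergence with $a_n=(nh)^{1/2}$. Take $m=2$, $h=n^{-1/5}$, $N_i=2$, $X=0$, uniform times and Gaussian errors. Their hypotheses hold. In particular, their limiting covariances exist by Lemma 3.1, after passing to a subsequence for the two endpoints. Theorem 3.3 contradicts their conclusion. The faulty step is in their Lemma F.3, which bounds the derivatives of the spline eigenfunctions uniformly in the index. Their justification of the global test relies on that theorem.

### 3.6. Bootstrap Calibration

Let $\xi_{gi}$ be i.i.d. copies of a fixed bounded variable $\xi$, independent of the data. Assume $E\xi=0$, $E\xi^2=1$, and that $1+\xi$ is bounded below by a positive constant. Let $\hat\mu_g^*$ solve (1) with subject $i$ weighted by $1+\xi_{gi}$. Write $E^*$ and $\operatorname{Var}^*$ for moments given the data, and put
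$$\Delta=(\hat\mu_1^*-\hat\mu_2^*)-(\hat\mu_1-\hat\mu_2),\qquad\hat\sigma^2(t)=\operatorname{Var}^*\Delta(t),$$
$$\hat\kappa^2=\int\frac{(\hat\mu_1-\hat\mu_2)^2}{\hat\sigma^2},\qquad\kappa^{*2}=\int\frac{\Delta^2}{\hat\sigma^2}.$$
Fix $\alpha\in(0,1)$. The test rejects when $\hat\kappa^2$ exceeds $\hat q$, the conditional $(1-\alpha)$-quantile of $\kappa^{*2}$. This is Algorithm 1 of ZSQ without Monte Carlo error.

Our necessity statements use the condition
$$E\xi^3\ge1-\frac3{4m}.\tag{2}$$
The ZSQ multiplier equals $-2^{-1/2}$ with probability $2/3$ and $2^{1/2}$ otherwise. (We correct a sign misprint, since their proof uses $E\xi=0$.) It has $E\xi^3=2^{-1/2}$, so (2) holds for $m\le2$, including their cubic splines. The two-point law of Mammen (1993) has $E\xi^3=1$ and satisfies (2) for all $m$.

Define the standardized difference and the skewness by
$$B=\frac{(\mu_1-\beta_1)-(\mu_2-\beta_2)}{\sigma},\qquad\gamma=E\Big(\frac{Z_1-Z_2}{\sigma}\Big)^3.$$
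Let $p_g=\sigma_g^2/\sigma^2$, $\tilde\nu_g=M_gh_g\pi_g^{1-1/(2m)}$ and $\ell=k*k$. Set
$$\Xi=\frac{\int k^2\ell(2k-\ell)}{(\int k^2)^2},\qquad 
\Gamma_n=\|\gamma\|_2^2+2\sum_g\int_0^1\frac{p_g}{\tilde\nu_g}\Big\{k(0)\Big(E\xi^3-1+\frac3{4m}\Big)+p_g\Xi\Big\}.$$
We have $\Xi>0$, because $k$, $\ell$ and $2k-\ell$ all have positive Fourier transforms. Finally, let $q_n$ be the $(1-\alpha)$-quantile of $\|G\|_2^2$.

**Theorem 3.4.** Suppose Assumptions 1–4 hold, and that either (2) holds or $M_1h_1^{3/2}\to\infty$. Then
$$\Pr(\hat\kappa^2>\hat q)=\Pr\big(\|G+B-\gamma\|_2^2+\Gamma_n>q_n\big)+o(1).$$

**Corollary 3.1.** Suppose Assumptions 1–4 hold.

(i) The rejection probability tends to $\alpha$ if
$$M_1h_1^{3/2}\to\infty\qquad\text{and}\qquad\|B\|_2^2=o(s_n).\tag{3}$$

(ii) Under (2), the converse holds. If (3) fails, the upper limit of the rejection probability exceeds $\alpha$.

(iii) Under the conditions of Theorem 3.4, the rejection probability tends to one if $M_1h_1^{3/2}\to0$ or $\|B\|_2^2/s_n\to\infty$.

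**Remark 3.3.** The threshold has a simple source. Studentization centers $\kappa^{*2}$ essentially at one, whereas $\hat\kappa^2$ is shifted by an amount of order $1/(M_1h_1)$. For sparse data, both fluctuate on the scale $h_1^{1/2}$.

**Remark 3.4.** If both $\bar N_g$ are bounded and $H_0$ holds, (3) reads
$$n_1h_1^{3/2}\to\infty,\qquad n_1h_1^{1/2}\|\beta_1-\beta_2\|_2^2\to0.$$
This contains the range considered by ZSQ. By Lemma 3.1(ii), it holds whenever $n_1^{-2/3}\ll h_1\ll n_1^{-2/(4m+1)}$. The size then converges to $\alpha$ uniformly over all null distributions satisfying Assumptions 1–3, which answers their question on uniformity.

If $\pi_1=\pi_2$ and $\lambda_1=\lambda_2$, the biases cancel and no undersmoothing is needed. Otherwise, tuning for estimation can invalidate the test. Take $n_1=n_2=n$, uniform times, $\lambda_2=\lambda_1/2$, and a common mean that is a fixed eigenfunction of the penalty with positive eigenvalue. Then $\|\beta_1-\beta_2\|_2\asymp\lambda_1$. At the bandwidth $h_1\asymp n^{-1/(4m+1)}$, which balances squared bias and variance, the size tends to one.

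The first condition in (3) can be removed by avoiding products of a subject with itself, in the spirit of Chen and Qin (2010). Sort each group by $N_{gi}$ and assign subjects alternately to halves I and II. Apply (1) and the bootstrap to each half, with the same $\lambda_g$. Reject when
$$\mathfrak T=\int(\hat\mu_1^{\rm I}-\hat\mu_2^{\rm I})(\hat\mu_1^{\rm II}-\hat\mu_2^{\rm II})$$
exceeds the conditional $(1-\alpha)$-quantile of $\mathfrak T^*=\int\Delta^{\rm I}\Delta^{\rm II}$.

**Theorem 3.5.** Under Assumptions 1–4, the rejection probability of this test tends to $\alpha$ if $\|B\|_2^2=o(s_n)$, and to one if $\|B\|_2^2/s_n\to\infty$.

## 4. Concluding Remarks

The ZSQ test is valid on a much wider range than originally claimed, although the weak limit used to justify it does not exist. Under our assumptions, Corollary 3.1 identifies that range exactly for cubic splines.

We have not treated data-driven smoothing parameters or the error from finitely many bootstrap draws. When (2) fails, the terms of $\Gamma_n$ have opposite signs and may cancel. In that case we claim only the sufficiency of (3).

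## Appendices

Appendices A–D prove the results of Section 3. Appendix E contains auxiliary lemmas and may be read first. Constants $c,C$ depend only on $m$, $\alpha$, the law of $\xi$, the constants in the assumptions, and the order of the moment or expansion considered.

For one group, divide $[0,1]$ into $\lceil1/h\rceil$ equal cells $I_b$, and set
$$|f|_b^2=\int_{I_b}f^2+h^{2m}\int_{I_b}(f^{(m)})^2.$$
Then $\|f\|^2\asymp\sum_b|f|_b^2$. Rescaling the Sobolev inequalities gives
$$h^j\|f^{(j)}\|_{L_2(I_b)}\le C|f|_b\ \ (j\le m),\qquad h^{j+1/2}\sup_{I_b}|f^{(j)}|\le C|f|_b\ \ (j<m).\tag{4}$$
Let $P$ be the law of the times and $P_M$ their empirical measure. For a signed measure $\chi$, put $D_\chi f=\int f(u)K_u\,\chi(du)$, and let $D=D_{P_M-P}$.

Put $\vartheta_g=\min(1,\bar N_gh_g)$, so that $\nu_g=n_g\vartheta_g$. In two-group statements, $h=h_1$, $\nu=\nu_1$ and $\vartheta=\max_g\vartheta_g\ge h$, and $i$ ranges over all subjects. Always $\tau=\nu^{-1/2}$. For subject $i$ in group $g$ and a small fixed $c>0$, define
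$$\omega_i(t)=\frac1{\max(1,\bar N_gh_g)}\sum_j(1+|r_{ij}|)e^{-c|T_{ij}-t|/h_g}.$$
Lemma 3.1(i) gives $|\Theta_i(t)|/M_g\le C\tau^2\omega_i(t)$.

## Appendix A. Proofs for the Lemmas in Section 3

**Proof of Lemma 3.1.** (i) For $t\in I_b$, apply Lemma E.1 with $Q=P$ to the functional $f\mapsto f(t)$. This gives
$$|K_t|_a\le Ch^{-1/2}e^{-c|a-b|}.\tag{A.1}$$
By (4), the decay bound follows, and $\|K_u'\|_2\le Ch^{-3/2}$ gives the Hölder bound. Reproducing the constant function gives $\int K_t\pi=1$. At least half of this integral comes from $|u-t|\le Ch$, so Cauchy–Schwarz yields $\int K_t^2\pi\ge c/h$. Finally, $K(t,t)=\|K_t\|^2$.

(ii) Since $0\le W_\lambda\le\mathrm{id}$, we have $\|\beta\|^2\le\lambda J(\mu,\mu)$. Now use (4).

(iii) The function $k$ is the exponentially decaying fundamental solution of $1+(-1)^m\partial^{2m}$. Put $\tilde K_u=\{\pi(u)h_u\}^{-1}k\{(\cdot-u)/h_u\}$. Integration by parts, with (4) for the boundary terms, gives
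$$\langle\tilde K_u-K_u,f\rangle=\int\{\pi-\pi(u)\}\tilde K_uf+O(h^{-1/2}e^{-c/\sqrt h})\|f\|=o(h^{-1/2})\|f\|.$$
Hence $\|\tilde K_u-K_u\|_\infty=o(1/h)$. Continuity allows us to replace $\pi(u)$ by $\pi(t)$. ∎

**Proof of Lemma 3.2.** Lemma E.3 gives $\sigma_g^2\le C/\nu_g$ and
$$|\operatorname{Cov}\{Z_g(t),Z_g(t')\}|\le C\tau^2(\vartheta+e^{-c|t-t'|/h}).\tag{A.2}$$
The measurement errors contribute $\sigma_\varepsilon^2M^{-1}\int K_t^2\pi\ge c/(Mh)$ to the variance. The conditional mean of $Z_g(t)$ given the curves has variance at least
$$n^{-1}\iint c_g(u,u')K_t(u)K_t(u')\,dP(u)\,dP(u')=n^{-1}\{c_g(t,t)+o(1)\}.$$
Assumption 3 therefore gives $\sigma_g^2\ge c/\nu_g$.

Let $\mathcal C$ be the covariance operator of $G$, so that $s_n^2=2\|\mathcal C\|_{\rm HS}^2$. The upper bound on $s_n$ follows from (A.2).

For $|t-t'|\le h$, the geometric mean of the two bounds in Lemma 3.1(i) gives, in group 1,
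$$|K_t(u)-K_{t'}(u)|\le C(|t-t'|/h)^{1/4}h^{-1}e^{-c|u-t|/h}.$$
Thus $\operatorname{Var}\{Z_1(t)-Z_1(t')\}\le C\tau^2(|t-t'|/h)^{1/2}$. Consequently $\operatorname{Cov}\{Z_1(t),Z_1(t')\}\ge c\tau^2$ for $|t-t'|\le c'h$. Adding the positive operator from group 2 cannot decrease the Hilbert–Schmidt norm, so $s_n^2\ge ch$. ∎

## Appendix B. Proof of Theorem 3.1

Let $Z^0=M^{-1}\sum_{i,j}\{Y_{ij}-\mu(T_{ij})\}K_{T_{ij}}$ and $L=Z^0-\beta$. The normal equation is $(\mathrm{id}+D)(\hat\mu-\mu)=L$. On the event $\Omega_0$ of Lemma E.2,
$$R=-(\mathrm{id}+D)^{-1}DL=-DL+(\mathrm{id}+D)^{-1}D^2L.\tag{B.1}$$

**Part 1: upper bounds.** Fix $t_b\in I_b$ and put $S_i=\sum_je^{-c|T_{ij}-t_b|/h}$. Independence of subjects and (A.1) give
$$z_b^2:=E(|Z^0|_b^2\mid\text{times})\le CM^{-2}h^{-1}\sum_iS_i^2.$$
We have $ES_i^p\le C\{N_ih+(N_ih)^p\}$. Since $Mh\ge1$,
$$E\Big(\sum_iS_i^2\Big)^2\le\Big(\sum_iES_i^2\Big)^2+\sum_iES_i^4\le C\Big(Mh+h^2\sum_iN_i^2\Big)^2.$$
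Hence $(Ez_b^4)^{1/4}\le Ch^{1/2}d_n$.

Apply (E.1) to the first form of (B.1). Use Minkowski's inequality given the times, and then Hölder's inequality with Lemma E.2. This gives
$$E(|R|_a^2;\Omega_0)^{1/2}\le C(Mh)^{-1/2}\sum_be^{-c|a-b|}(h^{1/2}d_n+|\beta|_b).$$
Squaring and summing over $a$ proves the first bound, by Young's convolution inequality. The second follows from (4) and $|\beta|_b\le Ch^m$.

**Part 2: lower bound.** Now $d_n^2\asymp1/(Mh)$. Applying (E.1) twice shows, in the same way, that the last term of (B.1) has mean square $O\{(d_n^2+h^{2m})/(Mh)^2\}$ on $\Omega_0$. Also $E(\|DL\|^2;\Omega_0^c)\le Ch^{-3}e^{-cM}$. Both are negligible, so it suffices to bound $E\|DL\|^2$ from below.

For fixed $f$, we have $\|Ef(T)K_T\|^2\le\int f^2\pi$. So $f(T)K_T$ has variance at least $(c/h-1)\int f^2\pi$ in $\mathcal H$. Use this with $f=\beta$. Use it also with $f=K_{T_{11}}$, conditionally on $T_{11}$, for the other $M-1$ times. We obtain
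$$E\|DL\|^2\ge E\|D\beta\|^2+\frac{\sigma_\varepsilon^2}{M}E\|DK_{T_{11}}\|^2\ge\frac c{Mh}\Big(\|\beta\|_2^2+\frac1{Mh}\Big).$$

Let $\mu$ consist of a rescaled copy of one smooth, compactly supported bump in each cell, with $J(\mu,\mu)=1$. Its height is of order $h^m$. Then
$$\lambda=\langle\beta,\mu\rangle=\int\beta\{\pi\mu+(-1)^m\lambda\mu^{(2m)}\}\le Ch^m\|\beta\|_2,$$
so $\|\beta\|_2\ge ch^m$. ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

We have $\hat\mu-\mu_\lambda=Z-D\beta+R$, and $E(D\beta)(t)^2\le C\|\beta\|_\infty^2/(Mh)$. Assumption 2 gives $d_n\to0$. Hence Theorem 3.1 yields
$$\hat\mu(t)-\mu_\lambda(t)=Z(t)+o_p(\tau).$$
By Lemma E.3, the third absolute moments of the summands of $Z(t)/\tau$ add up to $O(\tau)$. Lyapunov's theorem and Lemma 3.2 prove Theorem 3.2, along any sequence of points $t$.

For Theorem 3.3, fix $t\ne t'$. Now $\vartheta\to0$ and $\tau=(Mh)^{-1/2}$. By (A.2), $Z(t)-Z(t')$ eventually has variance at least $c\tau^2$, with $c$ independent of $t,t'$. It is asymptotically normal by the same argument.

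Suppose $a_n\tau$ is bounded below along a subsequence. The portmanteau theorem shows that the weak limit $\mathcal Z$ satisfies
$$\Pr\{|\mathcal Z(t)-\mathcal Z(t')|<\epsilon\}\le C\epsilon\qquad\text{for all }t\ne t',\ \epsilon>0.$$
This contradicts continuity of $\mathcal Z$ as $t'\to t$. Thus $a_n\tau\to0$. Then $a_n\{\hat\mu(t)-\mu_\lambda(t)\}\to0$ in probability for each $t$, so $\mathcal Z$ is nonrandom. ∎

## Appendix D. Proofs of Theorems in Section 3.6

Assumption 4 and Lemma 3.2 give
$$\tau^2\vartheta\le\frac C{\min_gn_g}=o(h)=o(s_n^2),\qquad h=o(s_n),\qquad h_g^{-1}\le n_g\le C\tau^{-2/a_0}.\tag{D.1}$$
Lemma E.3 gives $\|\gamma\|_\infty=O(\tau)$, so $\Gamma_n=O(\tau^2)$. Put $e_n=s_n+\tau^2+\|B\|_2^2$.

**Proof of Theorem 3.4.** We expand both statistics, show that the higher-order terms matter only through their means, and compute those means.

**Part 1: expansion of the estimators.** In each group, let $Z^*=M^{-1}\sum_i\xi_i\Theta_i$. Let $\chi^*$ put mass $\xi_i/M$ at each $T_{ij}$, and let $D^*=D_{\chi^*}$. Since $W_\lambda\mu_\lambda=E(r_{11}K_{T_{11}})$, the normal equations are
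$$(\mathrm{id}+D)(\hat\mu-\mu_\lambda)=Z,\qquad(\mathrm{id}+D+D^*)(\hat\mu^*-\mu_\lambda)=Z+Z^*.$$

Let $\Omega$ be the event that, in both groups, every cell is good for $P_M$ in the sense of Appendix E. By Lemma E.2 and Assumption 4, $\Pr(\Omega)\to1$. On $\Omega$, every cell is also good for $P_M+\chi^*$, with a smaller $c_0$.

Write $F=\tilde O(a)$ if $1_\Omega\sup_t|F(t)|$ has $L^p$ norm $O(a\tau^{-\epsilon})$ for every $p$ and every $\epsilon>0$. Such bounds multiply, and they are preserved by $E^*$.

Rosenthal's inequality, in its Hilbert space form, and Lemma E.3 show that
$$\delta_b(P_M-P),\qquad\delta_b(\chi^*),\qquad h_g^{-1/2}|Z|_b,\qquad h_g^{-1/2}|Z^*|_b$$
have $L^p$ norms $O(\tau)$ for every $p$. The number of cells is polynomial in $1/\tau$, so their maxima over $b$ are $\tilde O(\tau)$.

By (E.1), each of $D$, $D^*$, $(\mathrm{id}+D)^{-1}D$ and $(\mathrm{id}+D+D^*)^{-1}(D+D^*)$ therefore has operator norm $\tilde O(\tau)$ for the norm $h_g^{-1/2}\max_b|f|_b$. By (4), this norm dominates $c\|f\|_\infty$.

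Let $[\,\cdot\,]$ denote the value in group 1 minus the value in group 2. Put $x=[\hat\mu-\mu_\lambda]/\sigma$, $y=\Delta/\sigma$ and
$$x_l=[(-D)^{l-1}Z]/\sigma,\qquad y_l=[(-D-D^*)^{l-1}(Z+Z^*)]/\sigma-x_l.$$
The finite Neumann expansion gives, for every fixed $l_0$,
$$x=\sum_{l\le l_0}x_l+\tilde O(\tau^{l_0}),\qquad y=\sum_{l\le l_0}y_l+\tilde O(\tau^{l_0}),\qquad x_l,y_l=\tilde O(\tau^{l-1}).\tag{D.2}$$
A chain $K(t,u_1)\cdots K(u_{l-1},u_l)$ is bounded by $Ch_g^{-l}\prod_je^{-c|u_j-t|/h_g}$. Hence $\tau^{1-l}x_l$ and $\tau^{1-l}y_l$ are local forms of degree $l$, as defined before Lemma E.4.

**Part 2: expansion of the statistics.** Let $\tilde\eta_i=\pm\Theta_i/(M_g\sigma)$, with the minus sign in group 2, and let $\eta_i=\tilde\eta_i-E\tilde\eta_i$. Then $x_1=\sum\eta_i$ and $y_1=\sum\xi_i\tilde\eta_i$. Since $|E\Theta_i(t)|\le CN_i\|\beta\|_\infty$, we have $\sum_i(E\tilde\eta_i)^2=O(h)$. Therefore
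$$E^*y_1^2=1+U+O(h),\qquad U=\sum_i(\tilde\eta_i^2-E\tilde\eta_i^2).$$

Next, $E^*y_2=-[E^*D^*Z^*]/\sigma$ is a sum of independent terms bounded by $C\tau^3\omega_i^2$. It is linear in the residuals, so its mean is $O(\tau h^{1/2})$.

Both $U/\tau$ and $(E^*y_2-Ey_2)/\tau^2$ are local forms of degree one, so all their pointwise moments are bounded. After multiplication by $\sigma^2$ and $\sigma$ respectively, they are Hölder of order $1/2$, by Lemma 3.1(i). The Hölder constants are at most $\tau^{-C}(1+\sum_gM_g^{-1}\sum_{i,j}|r_{ij}|)^2$. A grid of polynomial size then gives
$$U=\tilde O(\tau),\qquad E^*y=O(\tau h^{1/2})+\tilde O(\tau^2).$$

Put $V_1=U+2E^*(y_1y_2)$ and $V_2=E^*(y_2^2+2y_1y_3)$. Since $\hat\sigma^2/\sigma^2=E^*y^2-(E^*y)^2$, we obtain, in supremum norm,
$$w:=\sigma^2/\hat\sigma^2=1-V_1-V_2+V_1^2+O_p(h+\tau^{5/2}).$$
Define $\Psi_0=x_2-x_1V_1$ and
$$\Psi=2x_1x_2+x_2^2+2x_1x_3-x_1^2(V_1+V_2)-2x_1x_2V_1+x_1^2V_1^2.$$
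By (D.2) and $\|x\|_2=O_p(1)$,
$$\|xw-x_1-\Psi_0\|_2=O_p(h+\tau^{3/2}),\qquad\|x^2w-x_1^2-\Psi\|_1=O_p(h+\tau^{5/2}).$$

Write each factor $E^*(\cdot)$ with its own copy of the multipliers. Then $\Psi_0/\tau$ is a sum of conditional expectations of local forms. Each term of $\Psi$ is the conditional expectation of either $\tau$ times a form of odd degree or $\tau^2$ times a form of even degree. Lemma E.4 gives $E\Psi_0=O(\tau)$ and $E\Psi=O(\tau^2)$. It also gives
$$\operatorname{Var}\int\Psi\le C\tau^2\vartheta,\qquad\operatorname{Var}\int B\Psi_0\le C\tau^2\vartheta\|B\|_2^2.$$
Since $\hat\kappa^2=\int(B+x)^2w$, (D.1) yields
$$\hat\kappa^2=\|x_1+B\|_2^2+2\int BE\Psi_0+\int E\Psi+o_p(e_n).\tag{D.3}$$

For the bootstrap, $E^*\kappa^{*2}=1+\int(E^*y)^2w=1+o_p(\tau^2)$. Expand $\kappa^{*2}-E^*\kappa^{*2}=\int(y^2-E^*y^2)w$ in the same way. The correction terms now have mean zero and variance $O(\tau^2\vartheta)$, as does $\int U$. Hence $\kappa^{*2}=\|y_1\|_2^2+o_p(e_n)$.

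Finally, $E\|\sum\xi_iE\tilde\eta_i\|_2^2=O(h)$. Given the multipliers, the covariance of $\sum\xi_i\eta_i$ has operator norm $O(s_n)$. The cross term of these two sums is thus $O_p\{(hs_n)^{1/2}\}$, and
$$\kappa^{*2}=\Big\|\sum_i\xi_i\eta_i\Big\|_2^2+o_p(e_n).\tag{D.4}$$

**Part 3: the means.** Suppose first that $\vartheta\to0$. Each term of $\Psi_0$ and $\Psi$ is a product of the symbols $Z,Z^*,D,D^*,U$. Formula (E.2) writes its mean as a sum over partitions of these symbols.

By Lemma E.4, only pairings matter in even degree, and only pairs together with one triple matter in odd degree. Moreover, all symbols in a block may be evaluated at a single observation. The total errors are $o(\tau)$ for $\Psi_0$ and $o(\tau^2)$ for $\Psi$.

A block in group $g$ thus becomes an integral against $M_g\pi_g(u)E(r^j\mid T=u)\,du$, times a moment of the multipliers. Here $j$ counts one for each $Z$ or $Z^*$ and two for each $U$. Three rules follow.

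- A block vanishes if some multiplier occurs in it exactly once.
- A block with $j=1$ is negligible, because $E(r\mid T=u)=\beta_g(u)=o(1)$.
- For $j=2$, the conditional moment is $v_g(u)+o(1)$.

The only surviving pairs are therefore $ZZ$, $Z^*Z^*$, $DD$, $D^*D^*$, $UZ$, $UD$ and $UU$.

We may discard boundary strips of width $2h^{1/2}$ in $t$. Elsewhere, apply Lemma 3.1(iii), using Lemma 3.1(i) for domination. Each factor $K/M_g$ becomes $k/\tilde\nu_g(t)$, and each block becomes $\tilde\nu_g(t)$ times an integral over $\mathbb R$. Put
$$k_0=k(0),\quad k_2=\int k^2,\quad k_3=\int k\ell,\quad\ell_1=\int k^3\ell,\quad\ell_2=\int k^2\ell^2.$$
For example, $\sigma_g^2\sim v_gk_2/\tilde\nu_g$, and
$$E(Z\cdot D^2Z)\sim\frac{v_g}{\tilde\nu_g^2}\iint k(u)\,k_0\,k(u-u')\,k(u')\,du\,du'=\frac{v_gk_0k_3}{\tilde\nu_g^2}.$$

Recall that $y_2=-[DZ^*+D^*Z+D^*Z^*]/\sigma$. The tables list all surviving partitions, each of which lies within one group. The first is in units of $\sum_gp_g/\tilde\nu_g$.

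| Quantity | Partitions | Value |
|---|---|---|
| $2Ex_1x_2$ | $(ZDZ)$ | $-2k_0$ |
| $Ex_2^2$ | $(DD)(ZZ)$ | $k_2$ |
| $2Ex_1x_3$ | $(DD)(ZZ)$ | $2k_0k_3/k_2$ |
| $EV_1=2Ey_1y_2$ | $(Z^*DZ^*)$; $(Z^*D^*Z)$; $(Z^*D^*Z^*)$ | $-2(2+E\xi^3)k_0$ |
| $Ey_2^2$ | $(DD)(Z^*Z^*)$; $(D^*D^*)(ZZ)$; $(D^*D^*)(Z^*Z^*)$ | $3k_2$ |
| $2Ey_1y_3$ | $(DD)(Z^*Z^*)$; $(D^*D^*)(Z^*Z^*)$ | $4k_0k_3/k_2$ |

The second is in units of $\sum_gp_g^2/(k_2^2\tilde\nu_g)$. A dagger marks a second copy of the multipliers.

| Quantity | Partitions | Value |
|---|---|---|
| $\operatorname{Cov}(x_1^2,2y_1y_2)$ | $(ZZD)(Z^*Z^*)$; $(ZZ^*D^*)(ZZ)$ twice | $-6\ell_1$ |
| $\operatorname{Cov}(x_1^2,V_2)$ | $(D^*D^*)(ZZ)(ZZ)$ twice | $2\ell_2$ |
| $Ex_1x_2V_1$ | $(UD)(ZZ)$; $(DD)(ZZ)(Z^*Z^*)$ | $-\ell_1+2\ell_2$ |
| $EV_1^2-EU^2$ | $(UD)(Z^*Z^*)$; $(DD)(Z^*Z^*)(Z^\dagger Z^\dagger)$ | $-4\ell_1+4\ell_2$ |

The remaining terms need no kernel approximation. The blocks $(ZZU)$ and $(UU)$ give the same integral, so $\operatorname{Cov}(x_1^2,U)=EU^2+o(\tau^2)$. Likewise $Ex_1U=\gamma+o(\tau)$. In $x_1^2V_1^2$, the two factors $x_1$ pair either with each other or with two factors $U$. Thus
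$$Ex_1^2V_1^2=EV_1^2+2\gamma^2+o(\tau^2).$$
No pairing survives in $x_2$ or $x_1y_1y_2$, so $E\Psi_0=-\gamma+o(\tau)$.

Collecting terms and using $Ex_1^2=1$, we get
$$E\Psi=2\Big\{(1+E\xi^3)k_0-k_2-\frac{k_0k_3}{k_2}\Big\}\sum_g\frac{p_g}{\tilde\nu_g}+\frac{4\ell_1-2\ell_2}{k_2^2}\sum_g\frac{p_g^2}{\tilde\nu_g}+2\gamma^2+o(\tau^2).$$
Integration by parts in $\int(1+z^{2m})^{-j}dz$ gives $k_2=\{1-1/(2m)\}k_0$ and $k_3=\{1-1/(4m)\}k_2$. Hence
$$\int E\Psi=\Gamma_n+\|\gamma\|_2^2+o(\tau^2).$$
Also $\operatorname{Var}\int\gamma x_1\le C\tau^2\vartheta$. So (D.3) becomes
$$\hat\kappa^2=\|x_1+B-\gamma\|_2^2+\Gamma_n+o_p(e_n).\tag{D.5}$$

If instead $\vartheta$ is bounded below, then $\tau^2=o(s_n)$ by (D.1). All terms involving $E\Psi_0$, $E\Psi$, $\gamma$ or $\Gamma_n$ are then $o_p(e_n)$. A subsequence argument proves (D.5) in general.

**Part 4: conclusion.** Put $A_n=\|B-\gamma\|_2^2+\Gamma_n$. We claim that
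$$A_n\ge c(\|B\|_2^2+\tau^2)-o(s_n).\tag{D.6}$$
Indeed, $\tau^2\le1/(M_1h)+1/n_1$ and $1/n_1=o(s_n)$. Under (2), $\Gamma_n\ge\|\gamma\|_2^2+c/(M_1h)$, which gives (D.6). If $M_1h^{3/2}\to\infty$, then $\tau^2=o(s_n)$, which also gives (D.6).

Passing to subsequences, we need consider only two cases.

*Case 1: $e_n=O(s_n)$.* Lemma E.3 and (D.1) give $\sum E\|\eta_i\|_2^4\le C\tau^2\vartheta=o(s_n^2)$. Apply Lemma E.5 to $\eta_i/s_n^{1/2}$, with shift $(B-\gamma)/s_n^{1/2}$. After centering at one and dividing by $s_n$, the quadratic forms are tight. Their subsequential limit laws are continuous by Lemma E.6(i). With (D.5), the Kolmogorov distance between $\hat\kappa^2$ and $\|G+B-\gamma\|_2^2+\Gamma_n$ therefore tends to zero.

Next apply Lemma E.5 to $(\xi_i\eta_i,\xi_i^\dagger\eta_i)/s_n^{1/2}$, with linear combinations of the two squared norms as quadratic forms. By (D.4), two standardized bootstrap replicates are jointly asymptotic to two independent copies of $(\|G\|_2^2-1)/s_n$. The conditional distribution function thus has the correct limiting mean and vanishing variance; compare Bücher and Kojadinovic (2019). Lemma E.6(ii) gives $\hat q=q_n+o_p(s_n)$, and Lemma E.6(i) completes this case.

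*Case 2: $e_n/s_n\to\infty$.* Now $A_n\ge ce_n$. Both $\|x_1\|_2^2$ and $\|\sum\xi_i\eta_i\|_2^2$ have mean one and variance at most $s_n^2+C\sum E\|\eta_i\|_2^4$. The variance of $\int x_1(B-\gamma)$ is $O(s_ne_n)$. Hence
$$\hat\kappa^2=1+A_n+o_p(e_n),\qquad\hat q=1+o_p(e_n).$$
The same relations hold for the Gaussian statistic and $q_n$. Both probabilities in the theorem tend to one. ∎

**Proof of Corollary 3.1.** Under (3), $\|B-\gamma\|_2^2+|\Gamma_n|=o(s_n)$. Theorem 3.4 and Lemma E.6(i) give (i).

Suppose $M_1h^{3/2}$ is bounded along a subsequence. Then $\tau^2\ge1/(M_1h)\ge ch^{1/2}$, and (D.1) gives $\vartheta=o(h^{1/2})$. By Lemma 3.2, $s_n\asymp h^{1/2}$, so
$$\tau^2/s_n\ge c/(M_1h^{3/2}).$$
Thus, if (3) fails, (D.6) shows that $A_n/s_n$ is bounded below by a positive number along a subsequence. Lemma E.6(iii) proves (ii). Either hypothesis of (iii) puts us in Case 2 above. ∎

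**Proof of Theorem 3.5.** The total counts of the two halves differ by at most $\max_iN_{gi}=o(M_g)$. Each half therefore satisfies Assumptions 1–4, with the same $\mu_{\lambda_g}$.

Use (D.2) in each half with $\tau$ in place of $\sigma$. By (D.1), we can fix $l_0$ with $\tau^{l_0-1}\le h$. The covariance of $Z_g$ has the form
$$M_g^{-1}\Sigma_g+M_g^{-2}\sum_iN_{gi}^2\,\Sigma_g'.$$
Here the positive operators $\Sigma_g,\Sigma_g'$ are the within-curve and between-curve covariances, which do not depend on the counts. The covariances of $x_1^{\rm I}$ and $x_1^{\rm II}$ are thus bounded above and below by multiples of that of $(Z_1-Z_2)/\tau$. It follows that $\operatorname{Var}\int x_1^{\rm I}x_1^{\rm II}\asymp s_n^2$.

Each $x_l$ and $y_l$ is linear in the residuals. Its mean is unchanged when $r_{ij}$ is replaced by $\beta(T_{ij})$, so Lemma E.4 bounds that mean by $Ch^{1/2}$. The halves are independent. Hence, for $l+l'>2$, the integrals $\int x_l^{\rm I}x_{l'}^{\rm II}$ and $\int y_l^{\rm I}y_{l'}^{\rm II}$ have mean $O(h)$ and variance $O(\tau^2\vartheta)$. Therefore
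$$\nu\mathfrak T=\int x_1^{\rm I}x_1^{\rm II}+\nu\|\sigma B\|_2^2+O_p(s_n^{1/2}\|B\|_2)+o_p(s_n),$$
$$\nu\mathfrak T^*=\int y_1^{\rm I}y_1^{\rm II}+o_p(s_n).$$
As in (D.4), we may replace $\tilde\eta_i$ by $\eta_i$ in $y_1$.

If $\|B\|_2^2=o(s_n)$, apply Lemmas E.5 and E.6(i) as in Case 1, with the form $(f,\psi)\mapsto\int f\psi$. Along subsequences, the statistic and its conditional bootstrap law have the same continuous limit, which gives level $\alpha$. If $\|B\|_2^2/s_n\to\infty$, the term $\nu\|\sigma B\|_2^2\asymp\|B\|_2^2$ dominates, while $\nu\mathfrak T^*=O_p(s_n)$. ∎

## Appendix E. Auxiliary Lemmas

Call a cell *good* for a finite measure $Q$ if each of its $2m$ equal subintervals has mass at least $c_0h$, where $c_0=1/(8mC_0)$. Every cell is good for $P$. Let $\rho_b$ be one plus the index distance from $I_b$ to the nearest good cell. Let $n_{ab}$ count the good cells strictly between $I_a$ and $I_b$. Put $\langle f,\psi\rangle_Q=\int f\psi\,dQ+\lambda J(f,\psi)$, with norm $\|\cdot\|_Q$, and
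$$\delta_b(\chi)=\frac1h\Big[|\chi(I_b)|+\Big\{\frac1h\int_{I_b}\chi(I_b\cap[0,u])^2du\Big\}^{1/2}\Big].$$

The first lemma adapts the exponential weighting of Combes and Thomas (1973), letting the weight vary only on good cells. It also holds for any smaller fixed $c_0$.

**Lemma E.1.** Suppose $Q$ has a good cell. Suppose $\langle f_0,\cdot\rangle_Q=\sum_bl_b$, where the linear functionals satisfy $|l_b(f)|\le w_b|f|_b$. Then
$$|f_0|_a\le\sum_bH_{ab}w_b,\qquad H_{ab}=C\rho_a^m\rho_b^me^{-cn_{ab}}.$$
In particular, if $Q=P+\chi'$, then
$$|(\mathrm{id}+D_{\chi'})^{-1}D_\chi f|_a\le C\sum_bH_{ab}\,\delta_b(\chi)\,|f|_b.\tag{E.1}$$

*Proof.* In each odd-numbered subinterval of a good cell, choose a point where $f^2\le(c_0h)^{-1}\int_{I_b}f^2dQ$. Taylor's formula and polynomial interpolation at these $m$ separated points give
$$|f|_b^2\le C\Big\{\int_{I_b}f^2dQ+\lambda\int_{I_b}(f^{(m)})^2\Big\}.$$
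Taylor expansion from the nearest good cell, with (4), then gives $|f|_b\le C\rho_b^m\|f\|_Q$ for every cell. Thus $\langle\cdot,\cdot\rangle_Q$ is an equivalent inner product. By linearity, we may assume that only one $l_b$ is nonzero.

Choose a smooth $\phi$ equal to $0$ on $I_b$ and to $\epsilon n_{ab}$ on $I_a$. Let it vary only on good cells, with $|\phi^{(j)}|\le C\epsilon h^{-j}$ for $1\le j\le m$. Put $\psi=e^\phi f_0$. For a small fixed $\epsilon$, Leibniz's rule and (4) give
$$\langle e^{-\phi}\psi,e^\phi\psi\rangle_Q\ge\|\psi\|_Q^2-C\epsilon\sum_{b'\text{ good}}|\psi|_{b'}^2\ge\tfrac12\|\psi\|_Q^2.$$
The left side equals $l_b(e^\phi\psi)\le Cw_b\rho_b^m\|\psi\|_Q$. Hence $e^{\epsilon n_{ab}}|f_0|_a=|\psi|_a\le C\rho_a^m\rho_b^mw_b$.

For (E.1), take $l_b(\psi)=\int_{I_b}f\psi\,d\chi$. Integration by parts and (4) bound this by $C\delta_b(\chi)|f|_b|\psi|_b$. ∎

**Lemma E.2.** Let $Q=P_M$ and $Mh\ge C_1$. Each cell is bad with probability at most $e^{-cMh}$. The event $\Omega_0$ that some cell is good has probability at least $1-e^{-cM}$. For each $p$,
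$$\|H_{ab}1_{\Omega_0}\|_{L^p}\le Ce^{-c|a-b|},\qquad\|\delta_b(P_M-P)\|_{L^p}\le C(Mh)^{-1/2}.$$

*Proof.* If $j$ specified cells are bad, select a deficient subinterval in each. Their union has $P$-mass at least $2jc_0h$ and $P_M$-mass below $jc_0h$. By Chernoff's bound, the cells are all bad with probability at most $q^j$, where $q=2me^{-c_0Mh/4}$. Choose $C_1$ so that $q\le\min(1/16,e^{-c_0Mh/8})$. The two probability bounds follow.

Also $\Pr(\rho_b>j,\Omega_0)\le q^j$. Among $j$ given cells, at least half are bad with probability at most $2^jq^{j/2}\le2^{-j}$. Hölder's inequality now bounds $H_{ab}$. Rosenthal's and Minkowski's inequalities bound $\delta_b$. ∎

**Lemma E.3.** Suppose Assumptions 1 and 2 hold. For subject $i$ in group $g$, put $\Lambda_i=1+N_{gi}/\bar N_g$. For integers $p,q\ge1$,
$$E\omega_i(t)^p\le C\Lambda_i^p\vartheta_g,\qquad E\omega_i(t)^p\omega_i(t')^q\le C\Lambda_i^{p+q}\vartheta_g(\vartheta+e^{-c|t-t'|/h}).$$
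The terms of $\omega_i(t)^p$ involving more than one observation contribute at most $C\Lambda_i^p\vartheta_g\vartheta$. Within group $g$, $\sum_i\Lambda_i^p\vartheta_g\le C\nu_g$.

*Proof.* Expand the powers. Since $\beta$ is bounded, the residual factors have bounded moments given the times. After normalization, the terms with exactly $l$ distinct observations contribute at most
$$C\Big\{\frac{N_{gi}h_g}{\max(1,\bar N_gh_g)}\Big\}^l\le C(\Lambda_i\vartheta_g)^l.$$
If $l=1$ and both $t$ and $t'$ occur, the integral carries an extra factor $e^{-c|t-t'|/h}$. The last claim is Assumption 2. ∎

Let $\zeta_i$ consist of the labels and data of subject $i$, together with independent copies of its multiplier. Let $\mathbb G$ be $\tau$ times the sum over $i$ of the point mass at $\zeta_i$ minus the law of $\zeta_i$. Write $\omega(\zeta_i,t)=\omega_i(t)$. A *local form of degree $d$* is a process $F(t)=\int f_t\,d\mathbb G^{\otimes d}$ with a deterministic kernel satisfying
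$$|f_t(z_1,\dots,z_d)|\le C\prod_{l\le d}\{\omega(z_l,t)+\omega(z_l,t)^2\}.$$
Products of local forms are local forms, and degrees add.

**Lemma E.4.** Under Assumptions 1, 2 and 4, all moments of $F(t)$ are bounded, and $EF(t)=O(\tau)$ when $d$ is odd. For deterministic $\psi\in L_2$,
$$\operatorname{Var}\int\psi F\le C\vartheta\|\psi\|_2^2.$$
These bounds pass to conditional expectations of $F$. Moreover,
$$EF(t)=\sum_\Pi\int f_t\ d\bigotimes_{\mathcal B\in\Pi}\Big(\tau^{|\mathcal B|}\sum_i\mathrm{cum}_{i,\mathcal B}\Big).\tag{E.2}$$
Here $\Pi$ ranges over partitions of $\{1,\dots,d\}$ without singletons, and $\mathrm{cum}_{i,\mathcal B}$ is the cumulant measure of order $|\mathcal B|$ of the point mass at $\zeta_i$.

The term indexed by $\Pi$ is $O(\tau^{d-2|\Pi|})$. Replacing cumulants by moments changes it by $O(\vartheta\tau^{d-2|\Pi|})$. For the kernels in Appendix D, so does retaining only the terms with a single observation in each block.

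*Proof.* For product kernels, (E.2) is the moment–cumulant formula for sums of independent variables. It is therefore an identity of signed measures.

A cumulant equals the corresponding moment plus a fixed linear combination of products of at least two moments. By Lemma E.3, the moments in a block contribute $O(\tau^{|\mathcal B|}\nu)=O(\tau^{|\mathcal B|-2})$. The products carry an extra factor $\vartheta$, as do the terms with several observations. This proves the statements about (E.2) and about odd $d$. Applying them to even powers of $F$ bounds its moments.

In $\operatorname{Cov}\{F(t),F(t')\}$, only partitions with a block meeting both factors remain. Lemma E.3 then gives the bound $C(\vartheta+e^{-c|t-t'|/h})$. Schur's test and $h\le\vartheta$ give the variance bound. Jensen's inequality handles conditional expectations. ∎

The next lemma is a Lindeberg comparison of the type used by Xu, Zhang and Wu (2014) and Wang and Xu (2021).

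**Lemma E.5.** Let $\eta_i$ be independent centered elements of a separable Hilbert space, with $\varrho=\sum E\|\eta_i\|^4\le1$. Let $G$ be centered Gaussian with the covariance $\mathcal C$ of $\sum\eta_i$. For a vector $f$ and a bounded quadratic form $\mathcal Q$,
$$\big|Ee^{\mathrm i\mathcal Q(f+\sum\eta_i)}-Ee^{\mathrm i\mathcal Q(f+G)}\big|\le C\varrho^{1/2},$$
where $C$ depends only on upper bounds for $\|\mathcal C\|_{\rm HS}$, $\|f\|$ and $\|\mathcal Q\|$.

*Proof.* Replace the summands one at a time by Gaussian elements with the same covariances. This at most triples their fourth moments.

At step $i$, let $S$ be $f$ plus the other summands, and let $z$ be either version of the $i$th. Write $\mathcal Q(S+z)=\mathcal Q(S)+a_i+b_i$, with $a_i$ linear in $z$ and $b_i=\mathcal Q(z)$. Then
$$|e^{\mathrm i(a_i+b_i)}-1-\mathrm ia_i-\mathrm ib_i+a_i^2/2|\le|a_i|^3+|a_ib_i|+b_i^2.$$
Given $S$, the polynomial part has the same mean for both versions of $z$.

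We have $\sum Ea_i^2\le C(\|\mathcal C\|_{\rm HS}+\|f\|^2)\|\mathcal C\|_{\rm HS}$. Also $E\langle S,\psi\rangle^4\le C\|\psi\|^4$ for fixed $\psi$, so $\sum E(a_i^4+b_i^2)\le C\varrho$. Summing and applying Cauchy–Schwarz finishes the proof. ∎

**Lemma E.6.** Let $F$ be the distribution function of $\|G\|_2^2$, with $G$ as in Section 3.2.

(i) A polynomial of degree at most two in a Gaussian element, with standard deviation $s>0$, lies in any given interval of length $\epsilon s$ with probability at most $C\epsilon^{1/2}$.

(ii) For $u\in(0,1)$ there is $c_u>0$, depending only on $u$, such that $F(z-z')\le F(z)e^{-c_uz'/s_n}$ whenever $z\le F^{-1}(u)$ and $z'\ge0$.

(iii) For $f\in L_2$ and $\Gamma\ge0$,
$$\Pr(\|G+f\|_2^2+\Gamma\le q_n)\le(1-\alpha)\exp\{-c(\|f\|_2^2+\Gamma)/s_n\}.$$

*Proof.* Part (i) is the dimension-free inequality of Carbery and Wright (2001), extended by finite-dimensional approximation.

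For (ii), Gaussian measures are log-concave and $\|\cdot\|_2^2$ is convex, so $\log F$ is concave. By Chebyshev's inequality, the quantiles at levels $u$ and $(1+u)/2$ differ by at most $C_us_n$. The chord of $\log F$ between them has slope at least $c_u/s_n$. By concavity, all slopes to its left are at least as large.

For (iii), let $\theta_j\le s_n$ be the eigenvalues of the covariance of $G$, and let $f_j$ be the coordinates of $f$ in an eigenbasis. The Poisson representation of noncentral chi-squared laws gives $\|G+f\|_2^2\overset d=\|G\|_2^2+S$. Here $S\ge0$ is independent of $G$, and
$$Ee^{-zS}=\exp\Big\{-\sum_j\frac{zf_j^2}{1+2z\theta_j}\Big\}.$$
Bound $EF(q_n-\Gamma-S)$ by (ii) and take $z=c_{1-\alpha}/s_n$. ∎
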